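# A sharp threshold for the number of preselected pairwise spatial signs in shape estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-step sign and rank estimators of shape use the spatial signs of all $n(n-1)/2$ pairwise differences of $n$ observations in $\mathbb R^p$. This paper determines how many of these signs are needed when $p\ge2$ is fixed, the pairs are chosen independently of the data, and the signs may be processed in any way. The threshold is $pn/(p-1)$. It is known from rigidity theory that this many signs determine a generic sample up to location and scale. We prove a statistical converse for densities that are smooth on an open set of probability one. With at most $cn$ signs, $c<p/(p-1)$, no statistic is asymptotically linear with a smooth, square integrable influence function whose Hessian is not identically zero. In particular, the linear expansions of the $k$-step estimators, and of Dümbgen's estimator, cannot be reproduced when their weights are smooth and nonzero. At smooth positive elliptical densities with finite information, the efficiency of affine equivariant, asymptotically normal estimators is bounded away from one below the threshold. At the multinormal distribution, efficiency one is attained at the threshold.

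*Key words:* Bearing rigidity, efficiency, incomplete U-statistic, influence function, lower bound, spatial rank, spatial sign

## 1. Introduction and some notations

Let $x_1,\dots,x_n$ be a random sample from a density $f$ on $\mathbb R^p$, where $p\ge2$ is fixed. In the elliptical model,
$$f(t)=|\Sigma|^{-1/2}f_0\big[(t-\mu)^T\Sigma^{-1}(t-\mu)\big],$$
and the shape matrix is $p\Sigma/\mathrm{Tr}(\Sigma)$. A shape estimator $\widehat V$ is affine equivariant if the transformation $x_i\mapsto Ax_i+b$ changes it to $A\widehat VA^T$, rescaled to have trace $p$. For such estimators it suffices to study spherical distributions, where $\mu=0$ and $\Sigma=I_p$. The usual estimators then have an expansion
$$\sqrt n(\widehat V-I_p)=\frac1{\sqrt n}\sum_{i=1}^n\alpha(\|x_i\|)\Big[S(x_i)S(x_i)^T-\frac1pI_p\Big]+o_P(1).\tag{1}$$
Here $S(t)=t/\|t\|$ is the spatial sign, with $S(0)=0$. The summand in (1) is the influence function, and an off-diagonal element has asymptotic variance $\tau=E[\alpha^2(\|x_1\|)]/(p(p+2))$. Coordinates of a point $t$ are written $t^{(1)},\dots,t^{(p)}$.

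The estimator of Tyler (1987) needs a location center. Dümbgen (1998) removed this need by using the signs $S(x_i-x_j)$, and the spatial rank estimator of Oja and Randles (2004) is built from the same signs. Taskinen, Sirkiä and Oja (2010) reduced the cost of both estimators by stopping their iterations after $k$ steps. Each step still visits every pair. They also suggested an initial estimator that uses only $n/2$ disjoint pairs. This raises the question of how far the number of pairs can be reduced in the whole procedure without changing its limiting behavior.

Earlier work on this question is based on incomplete U-statistics (Blom, 1976; Miettinen et al., 2016). The closest statistical result is due to Dümbgen and Nordhausen (2024). They show that symmetrised M-estimators computed from $nd$ suitably chosen pairs are asymptotically equivalent to the complete ones whenever $d\to\infty$, and they also find the limiting distributions for fixed $d$. These results concern particular ways of averaging over the pairs. They do not limit what another estimator could extract from the same signs.

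A second line of work is parallel, or bearing, rigidity (Whiteley, 1996; Zhao and Zelazo, 2016). It asks when the signs along the edges of a graph determine all the points up to translation and scale. The smallest number of edges is $pn/(p-1)+O(1)$ (Trinh et al., 2020), and necessity follows by counting dimensions. That count gives no statistical lower bound. An estimator has to recover only a fixed number of sums, and only up to an error $o_P(\sqrt n)$.

We show that the two thresholds nevertheless coincide. Under smoothness conditions, approximating even one nonlinear sum $\sum h(x_i)$ from preselected pairs takes asymptotically as many signs as reconstructing the entire sample. The bound holds for every graph and every measurable function of its signs.

Section 2 defines the class of estimators and recalls the upper bound. Section 3 contains the lower bound, and Section 4 gives its consequences for efficiency. Section 5 offers some concluding comments. The proofs are collected in the Appendix.

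## 2. Shape estimators based on a subset of the signs

Let $G$ be a graph on $\{1,\dots,n\}$ with $m$ edges, chosen without reference to the data. Write
$$U_G=\big(S(x_i-x_j):\ i<j,\ \{i,j\}\text{ is an edge of }G\big).$$

**Definition 1.** A *$G$-statistic* is a measurable function of $U_G$. A *$G$-estimator* is a $G$-statistic whose values are shape matrices.

The signs of standardized differences satisfy
$$S\big(V^{-1/2}(x_i-x_j)\big)=S\big(V^{-1/2}S(x_i-x_j)\big).$$
Hence any number of sign or rank steps, with the averages restricted to the edges of $G$, produces a $G$-estimator if the initial estimator is one. Tyler's estimator computed from $n/2$ disjoint differences and the incomplete versions of Dümbgen's estimator also belong to this class. Estimators that use the lengths of the differences are in general outside it.

The following upper bound is known (Trinh et al., 2020). Its short proof is included for completeness.

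**Proposition 1.** *For $n\ge2$ there is a graph $G$ with*
$$m=n-1+\Big\lceil\frac{n-2}{p-1}\Big\rceil<\frac{pn}{p-1}$$
*edges such that, for every density $f$, the signs $U_G$ almost surely determine the sample up to translation and positive scale. Every affine equivariant shape estimator is therefore almost surely equal to a $G$-estimator.*

Thus the $k$-step estimators with an affine equivariant start are exact functions of fewer than $2n$ signs in the plane, and of fewer than $3n/2$ signs in three dimensions.

## 3. Attainable influence functions

The main result does not need ellipticity. Let $F$ be the distribution with density $f$, and let $h$ be a real function on $\mathbb R^p$.

**Assumption A.** There is an open set $\Omega$ with $F(\Omega)=1$ on which $f$ is positive and $C^2$, and $h$ is $C^3$. Moreover, $E[h^2(x_1)]<\infty$, and the Hessian of $h$ does not vanish identically on $\Omega$.

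No bounds are imposed on the derivatives, and $F$ need not have any moments. The smallest mean squared error with which a $G$-statistic can approximate $\sum h(x_i)$ is
$$\mathcal E(G)=E\Big[\mathrm{Var}\Big(\sum_{i=1}^nh(x_i)\ \Big|\ U_G\Big)\Big].$$

**Theorem 1.** *Let Assumption A hold and let $0<c<p/(p-1)$. There are $\kappa>0$ and $n_0$, depending only on $f$, $h$ and $c$, such that*
$$\mathcal E(G)\ge\kappa n$$
*for every graph $G$ with $n\ge n_0$ vertices and at most $cn$ edges. Moreover, for any sequence $G_n$ of such graphs, no $G_n$-statistics $T_n$ satisfy*
$$T_n=\frac1{\sqrt n}\sum_{i=1}^n\big(h(x_i)-E[h(x_1)]\big)+o_P(1).$$

The statistics may depend on $f$ and $h$. Since the bound is uniform in $G$, it also applies to random graphs drawn independently of the sample.

To apply the theorem, recall the weights found by Taskinen et al. (2010, Theorems 2 and 3 and the proof of Theorem 4). If the initial estimator satisfies (1) with weight $\alpha_0$, the $k$-step estimator has weight
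$$\alpha_k=\Big(\frac2{p+2}\Big)^k\alpha_0+\Big[1-\Big(\frac2{p+2}\Big)^k\Big]\alpha_\infty.\tag{2}$$
Write $R_F(t)=E[S(t-x_1)]$. Up to a constant factor, the off-diagonal elements of the influence function belonging to $\alpha_\infty$ are those of
$$E\big[S(t-x_1)S(t-x_1)^T\big]\quad\text{or}\quad R_F(t)R_F(t)^T+2E\big[S(x_1-t)R_F(x_1)^T\big],\tag{3}$$
for signs and ranks respectively.

**Corollary 1.** *Let $f$ be spherical, and positive and $C^3$ on an open rotation invariant set $\Omega$ of probability one. Let $G_n$ have $m_n$ edges, with $\limsup m_n/n<p/(p-1)$.*

*(i) If $\alpha(\|t\|)$ is $C^3$ on $\Omega$ and $0<\tau<\infty$, no sequence of $G_n$-estimators satisfies (1).*

*(ii) Let $1\le k\le\infty$. Suppose that the $k$-step sign or rank estimator $\widehat V_k$ has the expansion given by (1) and (2), with $\alpha_0(\|t\|)$ of class $C^3$ on $\Omega$ and $0<\tau<\infty$. Then no $G_n$-estimators $\widetilde V_n$ satisfy $\sqrt n(\widetilde V_n-\widehat V_k)\to0$ in probability.*

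The smoothness conditions hold for the multinormal and all $t$-distributions. They also hold for Tyler's weight $\alpha_0=p+2$ and for the weight $\alpha_0(r)\propto r^2$ of the sample covariance matrix. By Proposition 1, the constant $p/(p-1)$ cannot be increased in Corollary 1, and hence not in Theorem 1.

The restriction to preselected pairs cannot be dropped, as the influence function of Tyler's estimator shows.

**Proposition 2.** *Let $F=N(0,I_2)$ and $h(t)=t^{(1)}t^{(2)}/\|t\|^2$. If pairs may be chosen in the light of earlier signs, then $n+o(n)$ signs suffice to compute $n^{-1/2}\sum h(x_i)$ up to $o_P(1)$.*

## 4. Asymptotic efficiencies

An estimator might have a small variance without having an expansion of the form (1). The next theorem covers this possibility. For a spherical density $f(t)=f_0(\|t\|^2)$, the score and the information for an off-diagonal element of shape are
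$$h_f(t)=-2\,\frac{f_0'(\|t\|^2)}{f_0(\|t\|^2)}\,t^{(1)}t^{(2)},\qquad J=E[h_f^2(x_1)].$$
The information bound for $\tau$ is $1/J$ (see Hallin et al., 2006), so we call $1/(J\tau)$ the efficiency.

**Theorem 2.** *Let $f_0$ be positive and $C^4$ on $(0,\infty)$, let $J<\infty$, and let $0<c<p/(p-1)$. There is $\kappa>0$, depending only on $f$ and $c$, with the following property. Suppose that $G_n$ has at most $cn$ edges, and that $\widehat V$ is a consistent, affine equivariant $G_n$-estimator with $\sqrt n\,\widehat V_{12}\to N(0,\tau)$ in distribution at $f$. Then $\tau>0$ and*
$$\frac1{J\tau}\le1-\frac\kappa J.$$

For any $c>0$, let $e_p(c)$ be the supremum of the multinormal efficiencies of such estimators, over all sequences of graphs with at most $cn$ edges.

**Corollary 2.** *We have $e_p(c)=1$ if and only if $c\ge p/(p-1)$. For $0<c\le p/(p-1)$,*
$$\frac{p-1}{p}\,c\le e_p(c)\le c.$$

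For example, Tyler's estimator on $n/2$ disjoint differences has multinormal efficiency $p/(2(p+2))$. The same number of signs can give $(p-1)/(2p)$, which is larger when $p\ge3$. No choice of $n/2$ pairs gives more than $1/2$.

## 5. Conclusions

Under the stated smoothness conditions, the $n(n-1)/2$ signs used by the $k$-step estimators can be reduced to $pn/(p-1)$ preselected signs, and to no smaller multiple of $n$, without losing their first-order expansions. The same constant is the threshold for full multinormal efficiency.

These results measure the information contained in the signs. Proposition 1 does not by itself speed up the evaluation of a complete U-statistic. The constant $\kappa$ comes from a compactness argument and is not explicit. The exact value of $e_p(c)$ below the threshold, and the threshold for full efficiency with adaptively chosen pairs, are left open.

## Appendix: Proofs of the results

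**Proof of Proposition 1.** Join vertices 1 and 2. Split the remaining vertices into $\lceil(n-2)/(p-1)\rceil$ groups of size at most $p-1$, and run a path from 1 to 2 through each group. This gives the stated number of edges.

A path has at most $p$ edges, so the differences along it are almost surely linearly independent. Suitably oriented, they sum to $x_1-x_2$. Hence $S(x_1-x_2)$ has a unique expansion in their signs, and the coefficients are the edge lengths divided by $\|x_1-x_2\|$. This determines every $(x_i-x_1)/\|x_1-x_2\|$. ∎

### Notation for Theorem 1

Stack the observations into $X\in\mathbb R^{np}$. For $v\in\mathbb R^{np}$ with blocks $v_i$, and an edge $e=\{i,j\}$ with $i<j$, put $v_e=v_i-v_j$. Likewise put $x_e=x_i-x_j$, $\ell_e=\|x_e\|$ and $u_e=S(x_e)$. When all $\ell_e>0$, define
$$L=L(X)=\{v:\ v_e\text{ is a multiple of }x_e\text{ for every edge }e\},$$
and let $P$ be the orthogonal projection on $L$. If $v\in L$, then $X+sv$ has the same signs, and hence the same space $L$, for small $|s|$.

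The space $L$ is the kernel of each of the maps
$$B(X)v=\big((I_p-u_eu_e^T)v_e\big)_e,\qquad W(X)v=(x_e\wedge v_e)_e,$$
where $a\wedge b$ lists the $2\times2$ minors of $(a,b)$. The entries of $W$ are linear in $X$, so its rank equals its maximal value $\nu$ outside a null set. Since $\nu\le(p-1)m$ and $m\le cn$, almost surely
$$d:=\dim L=np-\nu\ge\beta n,\qquad\beta:=p-(p-1)c>0.$$

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Let $N_\epsilon(Y)$ be the number of singular values of $Y$ exceeding $\epsilon$. Then
$$N_\epsilon(Y+Z)\le N_\epsilon(Y)+\mathrm{rank}\,Z.\tag{4}$$
For a polynomial $q$, let $|q|_\infty$ be the largest modulus of a coefficient. Constants $C$ may change from line to line, but do not depend on $n$ or $G$.

Put $g=(\nabla h(x_i))_i$ and $D=\mathrm{diag}(\nabla^2h(x_i))$. On $\Omega$, let $1/\rho$ be one plus the sum of the Frobenius norms of the first two derivatives of $\log f$ and the first three derivatives of $h$. Set $\rho=0$ elsewhere, and define
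$$\phi(t)=\inf_{t'}\{\rho(t')+\|t-t'\|\}.$$
This function is 1-Lipschitz and positive exactly on $\Omega$, and $\phi\le\rho\le1$.

Given $0<\theta<1$, call vertex $i$ *pinned* if $\deg(i)>1/\theta$, or $\phi(x_i)<\theta$, or $\ell_e<\theta$ for some edge at $i$. Let $P_*$ be the orthogonal projection on
$$L_*=\{v\in L:\ v_i=0\text{ for all pinned }i\}.$$
The expected proportion of pinned vertices is at most
$$2c\theta+F(\phi<\theta)+2c\Pr(\|x_1-x_2\|<\theta),$$
which tends to zero with $\theta$. Thus $\theta=\theta_n\to0$ implies
$$E[\mathrm{rank}(P-P_*)]=o(n).\tag{5}$$

The proof uses three lemmas. Lemma 1 shows that if the sum is nearly determined by the signs, then its gradient and Hessian nearly vanish on $L_*$. Lemma 2 shows that a nonzero rational Hessian cannot nearly vanish there. Lemma 3 shows that the gradient would have to be rational.

**Lemma 1.** *Suppose that $m\le cn$ and $\mathcal E(G_n)=o(n)$ along a sequence $n\to\infty$. Then, for some $\theta_n\to0$,*
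$$E\|P_*g\|^2=o(n)\qquad\text{and}\qquad E\|P_*DP_*\|_F^2=o(n).$$

**Proof.** We work on the open set $\mathcal X$ of probability one where all $x_i\in\Omega$, all $\ell_e>0$, and $\mathrm{rank}\,W=\nu$. Derivatives of locally Lipschitz functions are understood almost everywhere.

*Step 1: weights.* As in interior point methods, we rescale each point by its distance from the singularities. Let
$$w_i=\Big(\phi(x_i)^{-2}+\sum_{e\ni i}\ell_e^{-2}\Big)^{-1/2},\qquad A=\mathrm{diag}(w_iI_p).$$
For $v=Az$,
$$\sum_e\frac{\|v_e\|^2}{\ell_e^2}\le2\sum_i\|z_i\|^2w_i^2\sum_{e\ni i}\ell_e^{-2}\le2\|z\|^2.\tag{6}$$
The directional derivative $\partial_v\log w_i$ is a convex combination of $\partial_v\log\phi(x_i)$ and the $\partial_v\log\ell_e$, $e\ni i$. Therefore
$$\sum_i(\partial_v\log w_i)^2\le\sum_i\frac{\|v_i\|^2}{\phi(x_i)^2}+2\sum_e\frac{\|v_e\|^2}{\ell_e^2}\le4\|z\|^2.\tag{7}$$
Let $\Pi$ be the orthogonal projection on $A^{-1}L$.

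*Step 2: integration by parts.* Let $\eta$ be a locally Lipschitz vector field with $\eta(X)\in L(X)$, and let $\eta'$ be its Jacobian. Write $\eta_e=s_ex_e$. Differentiation gives $(\eta'v)_e=s_ev_e+(\partial_vs_e)x_e$, so
$$B\eta'=\mathrm{diag}(s_eI_p)\,B.$$
Thus $\eta'$ maps $L$ into $L$. The induced map on $\mathbb R^{np}/L$ is similar to the restriction of $\mathrm{diag}(s_eI_p)$ to an invariant subspace of $\bigoplus_eu_e^\perp$. Put $\eta^\circ=A^{-1}\eta'A\Pi$. It follows that, for some $0\le a_e\le p-1$,
$$\mathrm{Tr}(\eta')=\mathrm{Tr}(\eta^\circ)+\sum_ea_es_e,\qquad\mathrm{Tr}(\eta'^2)\le\|\eta^\circ\|_F^2+\sum_ea_es_e^2.\tag{8}$$
By (6), $\sum s_e^2\le2\|A^{-1}\eta\|^2$.

Suppose first that $\eta$ has compact support in $\mathcal X$. Let $\Psi=-\sum\log f(x_i)$ and $\delta(\eta)=\eta^T\nabla\Psi-\mathrm{Tr}(\eta')$. For $\Phi\in C^1(\mathcal X)$, the standard integration by parts identities are
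$$E[\Phi\,\delta(\eta)]=E[\eta^T\nabla\Phi],\qquad E[\delta(\eta)^2]=E\big[\eta^T\nabla^2\Psi\,\eta+\mathrm{Tr}(\eta'^2)\big].$$
For smooth fields the second follows from the first and
$$\partial_\eta\delta(\eta)=\eta^T\nabla^2\Psi\,\eta+\mathrm{Tr}(\eta'^2)+\delta(\eta'\eta).$$
Both identities extend to Lipschitz fields by mollification.

Smooth functions of $U_G$ have zero derivative along $\eta$, so $E[\delta(\eta)\mid U_G]=0$. Take $\Phi=\sum h(x_i)$, subtract its conditional mean, and apply the Cauchy–Schwarz inequality. With (8) and $\|A\nabla^2\Psi A\|\le1$, this gives
$$\big(E[g^T\eta]\big)^2\le\mathcal E(G)\,E\big[(2p-1)\|A^{-1}\eta\|^2+\|\eta^\circ\|_F^2\big].\tag{9}$$
Taking $\Phi=1$ and using $\|A\nabla\Psi\|\le\sqrt n$ gives
$$|E\,\mathrm{Tr}(\eta^\circ)|\le\big(\sqrt n+(p-1)\sqrt{2m}\big)\,E\|A^{-1}\eta\|.\tag{10}$$

Compact support can be replaced by essential boundedness of $A^{-1}\eta$ and $\eta^\circ$. To see this, let $\sigma$ be the $\nu$th largest singular value of $B$, with $\sigma=1$ if $\nu=0$. The function
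$$\Lambda=\|X\|+\sum_i\log(1/w_i)+1/\sigma$$
is locally Lipschitz and has compact sublevel sets in $\mathcal X$. Since $\sigma$ depends only on the signs, (7) gives $\|\Pi A\nabla\Lambda\|\le1+2\sqrt n$. Apply (9) and (10) to $\zeta_b\eta$, where $\zeta_b=\min\{1,(2-\Lambda/b)_+\}$. For fixed $n$, $(\zeta_b\eta)^\circ-\zeta_b\eta^\circ$ is uniformly $O(1/b)$. Letting $b\to\infty$ proves the claim.

*Step 3: two vector fields.* Let $M=A\Pi A$. If the columns of $N$ form a basis of $L$, then $M=N(N^TA^{-2}N)^{-1}N^T$. Along $v=Az\in L$ the basis can be held fixed, so
$$\partial_vM=2A\Pi\,\Gamma(z)\,\Pi A,\qquad\Gamma(z)=\mathrm{diag}\big((\partial_{Az}\log w_i)I_p\big).$$
For any fixed vector $y$, the linear map $z\mapsto\Gamma(z)y$ has Frobenius norm at most $2\|y\|$. Indeed, it is the map in (7), of operator norm at most 2, followed by the block diagonal matrix with blocks $y_i$.

Put $y=\Pi Ag$ and $\widehat D=ADA$, so that $\|y\|\le\sqrt n$ and $\|\widehat D\|\le1$. The first field is $\eta=Mg=Ay$. For $z\in A^{-1}L$,
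$$\eta^\circ z=2\Pi\Gamma(z)y+\Pi\widehat Dz.$$
Hence $\|\eta^\circ-\Pi\widehat D\Pi\|_F\le4\|y\|$ and $\|\eta^\circ\|_F\le C\sqrt n$. Since $g^T\eta=\|y\|^2$, inequality (9) yields
$$E\|y\|^2\le C\sqrt{n\,\mathcal E(G)}=o(n).\tag{11}$$

The second field is $\xi=MD\eta=A\widetilde y$, where $\widetilde y=\Pi\widehat Dy$ and $\|\widetilde y\|\le\|y\|$. For $z\in A^{-1}L$,
$$\xi^\circ z=2\Pi\Gamma(z)\widetilde y+\Pi A(\partial_{Az}D)Ay+\Pi\widehat D\eta^\circ z.$$
The middle map has Frobenius norm at most $\|y\|$, because $w_i^3\|\nabla^3h(x_i)\|_F\le1$. Thus $\|\xi^\circ-(\Pi\widehat D\Pi)^2\|_F\le9\|y\|$. Applying (10) to $\xi$ yields
$$E\|\Pi\widehat D\Pi\|_F^2\le C\sqrt n\,E\|y\|=o(n).\tag{12}$$

Finally, $w_i^{-2}\le2\theta^{-3}$ at unpinned vertices. The matrix $Z=A^{-1}P_*$ therefore satisfies $\|Z\|^2\le2\theta^{-3}$ and $\Pi Z=Z$. We have
$$P_*g=Z^Ty,\qquad P_*DP_*=Z^T\Pi\widehat D\Pi Z.$$
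The lemma follows from (11) and (12) if $\theta_n\to0$ slowly enough. ∎

The next proof uses the idea that an integer determinant limits the number of small singular values. This idea is borrowed from the approximation theorem of Lück (1994).

**Lemma 2.** *Let $H(t)$ be a nonzero symmetric $p\times p$ matrix of real rational functions, and put $H_X=\mathrm{diag}(H(x_i))$. There is $\epsilon>0$ such that, for every $n$ and every graph with $m\le cn$,*
$$E[N_\epsilon(PH_XP)]\ge\frac{\beta n}{2p}.$$

**Proof.** For a real symmetric matrix $Y$, row and column elimination gives
$$\mathrm{rank}\begin{pmatrix}Y&W^T\\W&0\end{pmatrix}=2\,\mathrm{rank}\,W+\mathrm{rank}(PYP).\tag{13}$$
Let $K(X)$ be this block matrix with $Y=H_X$. Subtracting $PH_XP$ from its upper left block leaves a matrix of rank $2\nu$, almost surely. By (4),
$$N_\epsilon(PH_XP)\ge N_\epsilon(K(X))-2\nu.\tag{14}$$

Choose a polynomial $q$ and a real point $t_0$ such that $qH$ is polynomial, $q(t_0)=1$ and $H(t_0)\ne0$. Multiply the $p$ rows of $K$ belonging to vertex $i$ by $q(x_i)$, for each $i$. The resulting polynomial matrix $\widetilde K(X)$ has order $O(n)$ and $O(n)$ nonzero entries.

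The variable $x_i$ occurs only in the rows of vertex $i$ and in the rows and columns of edges at $i$. Hence every minor of $\widetilde K$ has degree at most $k_i=C(1+\deg(i))$ in $x_i$, and $\sum k_i=O(n)$. Put $s=2\nu+\lceil d/p\rceil$, and let $\pi_s$ denote the product of the $s$ largest singular values. For matrices of this order, $\pi_s$ lies between the largest modulus of an $s\times s$ minor and $e^{Cn}$ times that modulus.

*Step 1: some $s\times s$ minor $\Phi$ of $\widetilde K$ has $|\Phi|_\infty\ge e^{-Cn}$.* There is an invertible complex matrix $T$ such that
$$T^TH(t_0)T=I_0=\mathrm{diag}(1,\dots,1,0,\dots,0),$$
with at least one entry equal to 1. The transpose here involves no conjugation. Consider
$$K_0(y)=\begin{pmatrix}I_n\otimes I_0&W(y)^T\\W(y)&0\end{pmatrix}.$$

Take a real configuration $y$ of distinct points with $\mathrm{rank}\,W(y)=\nu$. One of the $p$ maps $v\mapsto(v_i^{(a)})_i$ has rank at least $d/p$ on $L(y)$. After permuting coordinates, we may assume that $a=1$. The quadratic form $\sum v_i^TI_0v_i$ dominates $\sum(v_i^{(1)})^2$, so its rank on $L(y)$ is at least $d/p$. By (13), $\mathrm{rank}\,K_0(y)\ge s$.

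Some $s\times s$ minor of $K_0$ is thus a nonzero polynomial with integer coefficients. By Parseval's identity, it has modulus at least 1 at some complex $y$ whose coordinates all have modulus 1. Fix this $y$, so that $\pi_s(K_0(y))\ge1$.

Substitute $x_i=t_0+\omega Ty_i$ in $\widetilde K$, and divide both off-diagonal blocks by $\omega$. The result $K_1(\omega)$ is polynomial in $\omega$. Let $T_2$ be the invertible matrix with $Ta\wedge Tb=T_2(a\wedge b)$. Then
$$K_0(y)=Z^TK_1(0)Z,\qquad Z=\mathrm{diag}(I_n\otimes T,\ I_m\otimes T_2^{-T}).$$
Since $\|Z\|\le C$, some $s\times s$ minor of $K_1(0)$ has modulus at least $e^{-Cn}$. By the maximum principle, the same holds for $K_1(\omega)$ at some $|\omega|=1$.

At this $\omega$, the matrices $\widetilde K$ and $K_1(\omega)$ differ only by row and column factors of modulus one. The corresponding minor $\Phi$ of $\widetilde K$ therefore has modulus at least $e^{-Cn}$ at a point whose coordinates are bounded by a constant. It has total degree $O(n)$ and at most $\prod(k_i+1)^p\le e^{Cn}$ monomials. This proves Step 1.

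*Step 2: a logarithmic moment bound.* Let $F'$ have a bounded density and compact support. For a nonzero polynomial $Q$ on $\mathbb R^p$ of degree at most $k$, $k\ge1$, we claim that
$$\int\log|Q|\,dF'\ge\log|Q|_\infty-Ck,\tag{15}$$
where $C$ depends on $F'$. This is a version of the usual Mahler measure estimate.

If $t$ is uniform on a fixed interval, then $E\log|t-z|\ge\log(1+|z|)-C$ for all complex $z$. The coefficients of $a\prod(t-z_j)$ are bounded by $|a|\prod(1+|z_j|)$. This proves (15) for one uniform variable. For the uniform distribution on a cube, fix a monomial with largest coefficient. Integrate one variable at a time, passing each time to the coefficient of the power that occurs in this monomial.

Now take a cube containing the support of $F'$. For large enough $C$, the function $\log(e^{Ck}|Q|_\infty/|Q|)$ is nonnegative on the cube and has uniform mean $O(k)$. Its mean under a bounded density is also $O(k)$, which proves (15).

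*Step 3: counting singular values.* Choose a compact set $\Omega'\subset\Omega$ of probability at least $1-\gamma$, and let $F'=F(\cdot\mid\Omega')$. Obtain $X'$ from $X$ by replacing each $x_i\notin\Omega'$ by an independent draw from $F'$. Then $X'$ is a sample from $F'$. For a sufficiently small fixed $\gamma$,
$$E[\mathrm{rank}(K(X)-K(X'))]\le\gamma p^2\sum_i(1+\deg(i))\le\frac{\beta n}{4p}.\tag{16}$$

Apply (15) to $\Phi$ one observation at a time, again following a monomial with largest coefficient. By Step 1,
$$E\log\pi_s(\widetilde K(X'))\ge E\log|\Phi(X')|\ge-Cn.$$
The singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $\widetilde K(X')$ also satisfy
$$\sum_j\log^+\sigma_j\le\|\widetilde K(X')\|_F^2\le Cn.$$
Hence $E\sum_{j\le s}\log^+(1/\sigma_j)\le Cn$. For $0<\epsilon'<1$, the expected number of $j\le s$ with $\sigma_j\le\epsilon'$ is therefore at most $Cn/\log(1/\epsilon')$.

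Since $q$ is bounded on $\Omega'$, the singular values of $\widetilde K(X')$ are at most a constant times those of $K(X')$. For a sufficiently small $\epsilon>0$, we obtain
$$E[N_\epsilon(K(X'))]\ge s-\frac{\beta n}{4p}.$$
The lemma follows from (4), (14), (16) and $s-2\nu\ge\beta n/p$. ∎

**Lemma 3.** *Suppose that $m\le cn$, $\theta_n\to0$ and $E\|P_*g\|^2=o(n)$ along a sequence $n\to\infty$. Then $\nabla h$ agrees almost everywhere on $\Omega$ with a vector of rational functions.*

**Proof.** Let $\mathcal R$ be the set of rational vector fields $b$ for which $b^T\nabla h$ agrees almost everywhere on $\Omega$ with a rational function. It is a vector space over the field of rational functions. If the assertion fails, $\mathcal R$ is a proper subspace. There is then a nonzero polynomial vector field $a$ with $b^Ta=0$ for all $b\in\mathcal R$.

*Step 1: dependence on one observation.* Fix $i$ and all $x_j$, $j\ne i$, and write $x_i=t$. Let $L_0$ be the space defined by the constraints of the edges not containing $i$, together with $v_j=0$ for every $j\ne i$ that is pinned for a reason not involving $x_i$. Its projection $P_0$ does not depend on $t$. Whenever $i$ is unpinned,
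$$L_*=\{v\in L_0:\ (t-x_j)\wedge(v_i-v_j)=0\text{ for all neighbors }j\text{ of }i\}.$$

Multiply the rows of these additional constraints on the right by $P_0$. Select a maximal subset that is independent over the rational functions of $t$. The selected rows form a matrix $Y(t)$ with at most $p^2\deg(i)$ rows and affine entries. Let $q=\det(YY^T)$, with $q=1$ if there are no rows. This is a nonzero polynomial. If $q(t)\ne0$ and $i$ is unpinned, then
$$P_*=P_0-Y^T(YY^T)^{-1}Y.$$
In that case the $i$th blocks satisfy
$$(P_*)_{ii}=\frac{Q(t)}{q(t)},\qquad(P_*g)_i=\frac{Q(t)\nabla h(t)+b(t)}{q(t)},\tag{17}$$
where the scalar $q$, the matrix $Q$ and the vector $b$ are polynomials of degree at most $2p^2\deg(i)$. Normalize them so that $|q|_\infty=1$. As $Q/q$ is a block of a projection, $\|Q(t)\|\le|q(t)|$ for all real $t$.

*Step 2: a limiting identity.* Let $I$ be uniform on $\{1,\dots,n\}$ and independent of $X$. We claim that
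$$(P_*)_{II}\,a(x_I)\to0\quad\text{in probability}.\tag{18}$$
Otherwise there is $\gamma>0$ such that, along a subsequence, its norm exceeds $\gamma$ with probability at least $3\gamma$. Note that $\Pr(\deg(I)>2c/\gamma)\le\gamma$. Condition on $I$ and on all observations other than $x_I$. With probability at least $\gamma$, we have both $\deg(I)\le2c/\gamma$ and a conditional probability of at least $\gamma$ that the norm exceeds $\gamma$.

The variable
$$1\{I\text{ is pinned}\}+\min\{1,\|(P_*g)_I\|\}$$
has mean tending to zero. For each $n$ we can therefore fix values of the conditioning variables that have the two properties above, and for which its conditional mean tends to zero. The corresponding polynomials in (17) have bounded degrees. Since $(P_*)_{II}=0$ when $I$ is pinned, they satisfy
$$F\big(\|Q_na/q_n\|>\gamma\big)\ge\gamma,\qquad Q_n\nabla h+b_n\to0\quad\text{in }F\text{-probability}.\tag{19}$$

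Pass to a subsequence along which $q_n\to q\ne0$ and $Q_n\to Q$ coefficientwise. Then $b_n\to-Q\nabla h$ in $F$-probability. The coefficients of $b_n$ are bounded, since otherwise a subsequence of $b_n/|b_n|_\infty$ would converge to a nonzero polynomial vanishing $F$-almost everywhere. Thus $Q\nabla h$ agrees almost everywhere on $\Omega$ with a polynomial.

The rows of $Q$ therefore belong to $\mathcal R$, and $Qa=0$. It follows that $Q_na/q_n\to0$ almost everywhere, contrary to (19). This proves (18).

*Step 3: contradiction.* Let $H=aa^T$. For $\lambda>0$, let $H_X^\lambda$ be $H_X$ with the blocks for which $\|a(x_i)\|>\lambda$ set to zero. By (18) and bounded convergence,
$$E\,\mathrm{Tr}(P_*H_X^\lambda P_*)=nE\big[a(x_I)^T(P_*)_{II}\,a(x_I)\,1\{\|a(x_I)\|\le\lambda\}\big]=o(n).$$
The matrix $P_*H_X^\lambda P_*$ is positive semidefinite. Hence (4) and (5) give, for every $\epsilon>0$,
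$$E[N_\epsilon(PH_XP)]\le nF(\|a\|>\lambda)+o(n).$$
For large $\lambda$, this contradicts Lemma 2. ∎

**Proof of Theorem 1.** If the first assertion fails, there is a sequence $n\to\infty$ of graphs with $m\le cn$ and $\mathcal E(G_n)=o(n)$. By Lemmas 1 and 3, $\nabla h$ is rational almost everywhere on $\Omega$. By continuity, it equals that rational field wherever the denominators do not vanish. Its Jacobian $H$ is rational and symmetric, and it is nonzero by Assumption A. Since $D=H_X$ almost surely, Lemma 1, (4) and (5) give
$$E[N_\epsilon(PH_XP)]\le\epsilon^{-2}E\|P_*DP_*\|_F^2+o(n)=o(n)$$
for every $\epsilon>0$. This contradicts Lemma 2.

For the second assertion, let $\Delta_n=n^{-1/2}\sum(h(x_i)-E[h(x_1)])$. Suppose that $T_n$ are $G_n$-statistics and that $(\Delta_n,T_n)\to(\Delta,T)$ in distribution along a subsequence, with $E[T^2]<\infty$. The variables $\Delta_n^2$ are uniformly integrable, since $E[\Delta_n^2]=E[\Delta^2]$ by the central limit theorem. Writing $[\cdot]_b$ for truncation to $[-b,b]$, we get
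$$\kappa\le E(\Delta_n-[T_n]_b)^2\longrightarrow E(\Delta-[T]_b)^2.$$
Letting $b\to\infty$ gives
$$E(\Delta-T)^2\ge\kappa.\tag{20}$$
This excludes $T_n-\Delta_n\to0$ in probability. ∎

**Proof of Corollary 1.** Remove the origin from $\Omega$, and put $h(t)=\alpha(\|t\|)t^{(1)}t^{(2)}/\|t\|^2$. The components of $\Omega$ are spherical shells. If the Hessian vanished identically, $h$ would be affine on each shell. Being even and having mean zero on spheres, it would then vanish, contrary to $\tau>0$. Thus Assumption A holds, and (i) follows from Theorem 1.

For (ii), it remains to check that the functions in (3) are $C^3$ on $\Omega$. Consider a bounded kernel that is smooth away from the origin and homogeneous of degree zero. Its convolution with an integrable function of class $C^3(\Omega)$ is again $C^3$ on $\Omega$. To see this near a given point, split the function into a compactly supported $C^3$ part and a part that vanishes near the point. Differentiate the function in the first convolution and the kernel in the second. Applying this fact to $f$, and then to $R_Ff$, covers all terms in (3). ∎

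**Proof of Proposition 2.** Apply Proposition 1 to the first $n'=\lfloor n^{3/4}\rfloor$ observations. These $o(n)$ signs identify the observation $a$ among them that is closest to their mean $\bar x$. In the plane,
$$\|a\|\le2\|\bar x\|+\min_{i\le n'}\|x_i\|=O_P(n^{-3/8}).$$
Now ask for $S(x_i-a)$, $i>n'$, and compute $n^{-1/2}\sum_{i>n'}h(x_i-a)$.

The function $t\mapsto E[h(x_1-t)]$ is smooth and even, and it vanishes at zero. Given the first $n'$ observations, the sum $n^{-1/2}\sum_{i>n'}[h(x_i-a)-h(x_i)]$ therefore has mean $O(\sqrt n\|a\|^2)=o_P(1)$. Its conditional variance tends to zero in probability by bounded convergence. Finally, $n^{-1/2}\sum_{i\le n'}h(x_i)=o_P(1)$. ∎

**Proof of Theorem 2.** The function $h_f$ is not identically zero, since $f_0$ is not constant. As in the proof of Corollary 1, it satisfies Assumption A with $\Omega=\mathbb R^p\setminus\{0\}$. Let $\kappa$ be the constant in Theorem 1.

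Put $\Theta=e_1e_2^T+e_2e_1^T$, where $e_1,e_2$ are the first two coordinate vectors. The density of $e^{s\Theta/2}x_1$ is $f(e^{-s\Theta/2}t)$, and
$$\sqrt f(e^{-s\Theta/2}t)-\sqrt f(t)=\frac12\int_0^s(h_f\sqrt f)(e^{-s'\Theta/2}t)\,ds'.$$
These volume preserving maps act strongly continuously on $L^2$. Hence the family is differentiable in quadratic mean with score $h_f$. Its log likelihood ratio at $s=b/\sqrt n$ is $b\Delta_n-b^2J/2+o_P(1)$, where $\Delta_n=n^{-1/2}\sum h_f(x_i)$ (van der Vaart, 1998, Theorem 7.2).

Let $Z_n=\sqrt n\,\widehat V_{12}$. By equivariance and consistency, $Z_n\to N(b,\tau)$ under $s=b/\sqrt n$. Under $s=0$, pass to a subsequence along which $(\Delta_n,Z_n)\to(\Delta,Z)$ in distribution. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit under $s=b/\sqrt n$ is obtained by weighting this law with $e^{b\Delta-b^2J/2}$. Thus
$$E\big[Ze^{b\Delta-b^2J/2}\big]=b.$$
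Both marginals are normal, so we may differentiate at $b=0$. This gives $E[Z\Delta]=1$, and in particular $\tau>0$. Applying (20) with $T=Z/\tau$ gives $J-1/\tau\ge\kappa$. ∎

**Proof of Corollary 2.** At $N(0,I_p)$ we have $h_f(t)=t^{(1)}t^{(2)}$ and $J=1$. For $c\le p/(p-1)$, apply Proposition 1 to $\lfloor c(p-1)n/p\rfloor$ observations and compute the shape of their sample covariance matrix. This uses at most $cn$ signs and has efficiency $c(p-1)/p$. Together with the information bound, it gives $e_p(c)=1$ for $c\ge p/(p-1)$. Theorem 2 gives $e_p(c)<1$ below that value.

It remains to prove $e_p(c)\le c$ for $c<1$. The graph has at least $n-m$ connected components. Let $n_j$ and $\bar x_j$ be their sizes and sample means. The sum $\sum h_f(x_i)$ equals $\sum_jn_j\bar x_j^{(1)}\bar x_j^{(2)}$ plus a function of the residuals from these means. The residuals determine $U_G$ and are independent of the means. The terms $n_j\bar x_j^{(1)}\bar x_j^{(2)}$ are independent with variance one, so
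$$\mathcal E(G)\ge n-m\ge(1-c)n.$$
The proof of Theorem 2 then applies with $\kappa=1-c$. ∎
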